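\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\IBS}{\operatorname{IBS}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\hS}{\widehat S}
\newcommand{\G}{\mathbb G}

\title{Joint Partial Identification of the Performance of Many Survival Prediction Models under Dependent Right Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

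\begin{document}
\maketitle

\begin{abstract}
When event and censoring times may be arbitrarily dependent, the integrated Brier score (IBS) of a survival prediction model is only partially identified.
Sharp bounds are known for one model and for a pair of models, together with pointwise asymptotic inference for prespecified comparisons.
We characterize the joint identified set of the scores of any number of models at all evaluation horizons.
It gives the sharp lower bound on the difference from the best competitor and determines all compatible rankings.
We also find the exact worst-case loss from comparing a model with only $m$ competitors at a time.
For $K$ models and $n$ observations, the sample analogue of the joint set has expected Hausdorff error at most $12\sqrt{\log(4K)/n}$ under every observed-data distribution.
This rate is optimal even without censoring, whereas general bounded losses can require $n$ of order $K$.
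For every finite or infinite collection of models, the estimator is minimax up to a factor of four, and consistent estimation is possible under arbitrary censoring if and only if it is possible without censoring.
We construct a confidence region that is valid in finite samples and another that is asymptotically exact.
Both allow the model and the horizon to be chosen from the evaluation sample.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Choosing a survival prediction model usually means comparing many candidates on one right-censored sample.
A common criterion is the integrated Brier score (IBS), the squared error of the predicted survival probability averaged over individuals and over an evaluation period (Graf et al., 1999).
Its usual estimator assumes that censoring is independent of the event time, possibly given covariates (Gerds \& Schumacher, 2006).
The data cannot confirm this assumption (Tsiatis, 1975).
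Without it, they determine only a set of possible values, called the identified set (Peterson, 1976; Manski, 2003).

Komiyama and Matsuda (2026a) initiated the study of this set for the IBS.
They derive sharp bounds for a single model and for the difference between two models.
For more models, they derive the sharp upper bound on the difference from the best competitor, which can certify that a model is best.
They do not give the lower bound, which decides whether a model can be discarded, or the joint set of scores, which decides which rankings are possible.
Their inference is asymptotic for a fixed distribution and a fixed number of models, and it requires the comparison and the horizon to be chosen in advance.
They list the lack of uniformity and the need for prespecification among the limitations of their method.

Closely related studies also treat one or two predictors at a time.
Guerdan et al.\ (2024) bound the difference between two decision policies under confounding, and Choi et al.\ (2026) bound the difference between two Brier risks under a shift between cohorts.
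Komiyama and Matsuda (2026b) derive sharp bounds on the concordance index of one model and combine them into a conservative regret bound.

Joint identified sets are commonly described by support functions, and we use this approach of Beresteanu and Molinari (2008) and Beresteanu et al.\ (2011).
Their results concern a fixed dimension, whereas here the dimension is the number of models.
The distinction matters because each value of the support function involves an optimization over every unobserved event time.
The estimation error is then a supremum over infinitely many nonlinear functions, and such suprema can grow polynomially with the dimension (Feldman, 2016).
We show that this does happen under right censoring for general bounded losses.

Our main contribution is to characterize the joint identified set and to show that, for the IBS, it can be estimated at the same worst-case rate as the scores of uncensored data.
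On the identification side, we obtain the missing lower bound and the exact worst-case amount by which pairwise, or $m$-wise, comparisons fall short of it.
On the estimation side, we prove the rate $\sqrt{\log K/n}$ for $K$ models, simultaneously over horizons, with a matching lower bound and extensions to infinite collections of models.
The key step replaces each optimization over an event time by an evaluation of the loss at one random time.
The same step gives confidence regions that are valid uniformly over observed-data distributions and after model selection.
No assumption on the censoring mechanism is added.

Section~\ref{sec:identification} treats identification, Section~\ref{sec:inference} treats estimation and inference, and Section~\ref{sec:conclusion} discusses the remaining limitations.
All proofs are collected in Appendices~\ref{app:identification} and~\ref{app:inference}.

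\section{Partial identification of joint prediction performance}\label{sec:identification}

This section determines what the observed-data distribution reveals about many scores at once.
Section~\ref{subsec:framework} defines the targets, Section~\ref{subsec:joint} characterizes their joint identified set, and Section~\ref{subsec:multiple} applies the result to model comparison.

\subsection{Framework and evaluation targets}\label{subsec:framework}

We use the setting of Komiyama and Matsuda (2026a).
An individual has an event time $T\ge0$, a censoring time $C\ge0$, and covariates $X\in\mathcal X$.
The observation is $O=(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=\one(T\le C)$.
Given the distribution $P$ of $O$, let $\cQ(P)$ be the set of all distributions $Q$ of $(T,C,X)$ that induce $P$; we call them compatible.
We write $Pf=\E_Pf(O)$ and fix a maximal horizon $0<\tau<\infty$.

A model $k$ is a measurable function $\hS_k(t\mid x)\in[0,1]$, and a library is a collection of models.
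Our general results do not need $\hS_k$ to be nonincreasing in $t$, although it is in all our examples.
For $0<u\le\tau$,
\[
\IBS_k(u;Q)=\frac1u\int_0^u\E_Q\bigl\{\one(T>t)-\hS_k(t\mid X)\bigr\}^2\,dt.
\]

To treat scores, differences, and horizons together, consider a countable family of measurable functions $b_a(t,s,x)\in[-1,1]$, $a\in\cA$, where $s\in\{0,1\}$ is the survival status at time $t$.
Define the losses and the targets by
\begin{equation}\label{eq:targets}
\ell_a(r,x)=\frac1\tau\int_0^\tau b_a\bigl(t,\one(r>t),x\bigr)\,dt,
\qquad
\theta_a(Q)=\E_Q\,\ell_a(\min(T,\tau),X).
\end{equation}
The \emph{score family} has $b_k=\{s-\hS_k(t\mid x)\}^2$, so that $\theta_k(Q)=\IBS_k(\tau;Q)$.
The \emph{difference family} has $b_{jk}=b_j-b_k$.
The \emph{horizon extension} of a family consists of the functions $\one(t\le u)b_a$ with $u/\tau\in(0,1]$ rational.
For the score family, its targets are $(u/\tau)\IBS_k(u;Q)$.

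Countability serves only to ensure measurability.
If $b$ is a pointwise limit of members of the family, its target is the limit of their targets under every $Q$, so adding it changes none of the distances below.
Thus all real horizons are covered, as are libraries that depend continuously on a Euclidean parameter.

The joint identified set is $\{\theta(Q):Q\in\cQ(P)\}$, where $\theta=(\theta_a)_{a\in\cA}$.
We denote its closure in the supremum norm by $\Theta(P)$, and the Hausdorff distance in that norm by $\dH$.

\subsection{Joint identified set}\label{subsec:joint}

The observation confines $\min(T,\tau)$ to the interval
\[
I(O)=[\underline r,\overline r]=
\begin{cases}
[Y,\tau],& Y<\tau\text{ and }\Delta=0,\\
\{\min(Y,\tau)\},&\text{otherwise}.
\end{cases}
\]
Let $W$ be the set of finitely supported vectors $w=(w_a)_{a\in\cA}$ with $\sum_a|w_a|\le1$.
Write $\ell_w=\sum_aw_a\ell_a$, and define the individual contribution in direction $w$ by
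\[
h_w(O)=\max_{r\in I(O)}\ell_w(r,X).
\]
The maximum exists because $\ell_w$ is Lipschitz in $r$ with constant $2/\tau$.

\begin{theorem}[Joint identified set]\label{thm:joint}
For every family~\eqref{eq:targets} and all observed-data distributions $P$ and $P'$, the following hold.
\begin{enumerate}
\item \emph{Sharpness.}
For each $w\in W$, $\sup_{Q\in\cQ(P)}\langle w,\theta(Q)\rangle=Ph_w$, and
\[
\Theta(P)=\bigl\{\vartheta\in\mathbb R^{\cA}:\langle w,\vartheta\rangle\le Ph_w\text{ for all }w\in W\bigr\}.
\]
\item \emph{Distance.}
For $c\ge0$, we have $\Theta(P)\subseteq\Theta(P')+[-c,c]^{\cA}$ if and only if $\sup_{w\in W}(P-P')h_w\le c$.
Hence $\dH(\Theta(P),\Theta(P'))=\sup_{w\in W}|(P-P')h_w|$.
\item \emph{Attainment.}
If $\cA$ is finite, each point of the relative interior of $\Theta(P)$ equals $\theta(Q)$ for some $Q\in\cQ(P)$.
\end{enumerate}
\end{theorem}

Let $\mathbf e_k$ denote a unit vector.
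For the score family, the directions $\pm\mathbf e_k$ and $\pm(\mathbf e_j-\mathbf e_k)/2$ give the sharp bounds in Propositions~2.2 and~2.3 of Komiyama and Matsuda (2026a).
The other directions can change the conclusion of a comparison.

\begin{example}\label{ex:three}
Let $X$ take the values $0,1,2$ with probabilities $1/4,1/4,1/2$, and let $Y=0$ and $\Delta=\one(X=2)$.
Three models make predictions that are constant in time, namely $(1/2,X,1-X)$ if $X\in\{0,1\}$ and $(2^{-1/2},0,0)$ if $X=2$.
The losses of models 2 and 3 sum to one for every censored individual, and
\[
\Theta(P)=\bigl\{(3/8,\,z,\,1/2-z):0\le z\le1/2\bigr\}.
\]
The three pairwise intervals are $[-1/8,3/8]$, $[-1/8,3/8]$, and $[-1/2,1/2]$, so no pair can be ranked.
The vector $(3/8,1/2,1/2)$, in which model~1 is best, satisfies every single-model and pairwise bound.
Nevertheless, under every compatible distribution, some competitor beats model~1 by at least $1/8$.
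\end{example}

\subsection{Comparison of multiple models}\label{subsec:multiple}

Consider the score family of a library with at least two models.
The difference from the best competitor is
\[
M_j(Q)=\sup_{k\ne j}\bigl\{\IBS_j(\tau;Q)-\IBS_k(\tau;Q)\bigr\}.
\]
Let $\underline M_j(P)$ and $\overline M_j(P)$ be its infimum and supremum over $\cQ(P)$.
The supremum is that of the pairwise upper bounds (Komiyama \& Matsuda, 2026a, Proposition~2.5).
Example~\ref{ex:three} shows that the infimum has no such expression, because one event time must favor model $j$ against all competitors at once.

Let $\Lambda_j$ be the set of finitely supported probability vectors on the competitors of $j$, and put
\[
\psi_j(\lambda;P)=\E_P\min_{r\in I(O)}\sum_{k\ne j}\lambda_k\bigl\{\ell_j(r,X)-\ell_k(r,X)\bigr\},
\qquad\lambda\in\Lambda_j.
\]

\begin{theorem}[Best competitor and rankings]\label{thm:lower}
The following hold for every $P$.
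\begin{enumerate}
\item \emph{Sharp lower bound.}
$\underline M_j(P)=\sup_{\lambda\in\Lambda_j}\psi_j(\lambda;P)$, and the identified set of $M_j$ has closure $[\underline M_j(P),\overline M_j(P)]$.
\item \emph{Rankings.}
Let $\mathcal D$ be a finite nonempty set of ordered pairs of models.
Some $Q\in\cQ(P)$ satisfies $\IBS_j(\tau;Q)<\IBS_k(\tau;Q)$ for all $(j,k)\in\mathcal D$ if and only if
\[
\max_{\lambda}\ \E_P\min_{r\in I(O)}\sum_{(j,k)\in\mathcal D}\lambda_{jk}\bigl\{\ell_j(r,X)-\ell_k(r,X)\bigr\}<0,
\]
where $\lambda$ ranges over the probability vectors on $\mathcal D$.
\item \emph{Replacement.}
For each $\lambda\in\Lambda_j$ and $Q\in\cQ(P)$, the model $\hS_\lambda=\sum_k\lambda_k\hS_k$ has IBS at most $\IBS_j(\tau;Q)-\psi_j(\lambda;P)$.
\end{enumerate}
\end{theorem}

We call model $j$ \emph{robustly inferior} if $\underline M_j(P)>0$.
By parts (i) and (iii), a fixed average of its competitors then beats it under every compatible distribution, even if no single competitor does.
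The proof uses the classical duality between strategies that are never best responses and strategies dominated by mixtures (Pearce, 1984).

We next quantify what smaller comparisons lose.
Let $\underline M_j^{(m)}(P)$ be the supremum, over all sets of at most $m$ competitors, of the sharp lower bound computed with those competitors only.
The case $m=1$ is the supremum of the pairwise lower bounds.
Define
\[
\kappa(P)=\E_P\bigl[\one(\Delta=0)(1-Y/\tau)_+\bigr],
\qquad
\beta_m=\max_{0\le p\le1}\E\Bigl|\frac{\operatorname{Bin}(m,p)}m-p\Bigr|.
\]
Thus $\kappa(P)$ is the expected fraction of the evaluation period hidden by censoring.

\begin{theorem}[Loss from using $m$ competitors]\label{thm:gap}
Let $m\ge1$.
\begin{enumerate}
\item \emph{Bound.}
For every library and every $P$, $\ 0\le\underline M_j(P)-\underline M_j^{(m)}(P)\le\kappa(P)\beta_m$.
\item \emph{Optimality.}
For each $\kappa\in[0,1]$, the supremum of this difference over finite libraries and distributions with $\kappa(P)=\kappa$ equals $\kappa\beta_m$.
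\end{enumerate}
\end{theorem}

Here $\beta_1=1/2$, so Example~\ref{ex:three} attains the bound, and $\beta_m$ is of order $m^{-1/2}$.
No fixed number of competitors therefore suffices for the sharp lower bound.

\section{Estimation and inference}\label{sec:inference}

This section studies the sample analogue of the joint identified set.
Section~\ref{subsec:estimators} bounds its error, Section~\ref{subsec:optimality} establishes its optimality, and Section~\ref{subsec:asymptotics} gives its limiting distribution.
Section~\ref{subsec:confidence} constructs confidence regions and tests.
The following assumption is maintained throughout.

\begin{assumption}[Evaluation sample]\label{as:sample}
The observations $O_1,\ldots,O_n$ are independent with common distribution $P$, and the family $(b_a)_{a\in\cA}$ does not depend on them.
\end{assumption}

Only the family is fixed in advance.
The sample may be used to select a horizon or a comparison, or to fit a model within the library.

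\subsection{Estimators}\label{subsec:estimators}

Let $P_n$ be the empirical distribution.
We estimate $\Theta(P)$ by $\widehat\Theta=\Theta(P_n)$, and the bounds on $M_j$ by $\underline M_j(P_n)$ and $\overline M_j(P_n)$.
Since $M_j$ is $2$-Lipschitz in the vector of scores, all these bounds have error at most $2\dH(\widehat\Theta,\Theta(P))$.
Computing $\underline M_j(P_n)$ is a concave maximization over $\Lambda_j$.
For finitely many step-function predictions it is a linear program, because each inner minimum is attained at a jump time or at an endpoint of $I(O_i)$.

We bound the error by evaluating each individual at one random time.
Independently of $O$, draw $U$ uniformly from $[0,\tau]$ and, independently of both, a fair coin $B\in\{0,1\}$.
Set
\[
Z_a=
\begin{cases}
2\,b_a(U,B,X),& \underline r\le U<\overline r,\\
b_a\bigl(U,\one(U<\underline r),X\bigr),&\text{otherwise}.
\end{cases}
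\]
Thus $Z_a$ uses the survival status at time $U$ when it is known, and a coin toss with doubled weight when it is not.
Let $Z_{a,i}$ be built from $O_i$ and independent copies $(U_i,B_i)$.
With independent uniform signs $\xi_i\in\{-1,1\}$, define
\[
\Rad_n=\E\sup_{a\in\cA}\Bigl|\frac1n\sum_{i=1}^n\xi_iZ_{a,i}\Bigr|.
\]
This Rademacher average involves no optimization over directions or event times.

\begin{theorem}[Estimation error]\label{thm:error}
The following hold for every $n$ and every $P$.
\begin{enumerate}
\item \emph{General families.}
$\E\,\dH(\widehat\Theta,\Theta(P))\le4\Rad_n$.
\item \emph{Finite families.}
For a family of $K$ targets, and for its horizon extension,
\[
\E\,\dH(\widehat\Theta,\Theta(P))\le12\sqrt{\frac{\log(4K)}n}.
\]
\item \emph{Arbitrary libraries.}
For the score family of any library, and for its horizon extension,
\[
\E\,\dH(\widehat\Theta,\Theta(P))\le64\,\E\sup_k\Bigl|\frac1n\sum_{i=1}^n\xi_i\hS_k(U_i\mid X_i)\Bigr|+\frac{16}{\sqrt n}.
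\]
\end{enumerate}
\end{theorem}

By part (ii), the entire joint set is estimated consistently whenever $\log K=o(n)$, however heavy or dependent the censoring.
By part (iii), any Rademacher bound for the real-valued functions $(t,x)\mapsto\hS_k(t\mid x)$ carries over to the joint set with no logarithmic loss.

\subsection{Optimality}\label{subsec:optimality}

For a given family, define the minimax risk
\[
\cE_n=\inf_{\widetilde\Theta}\sup_P\E_P\,\dH(\widetilde\Theta,\Theta(P)),
\]
where the infimum is over all measurable set estimators.
Let $\cE_n^0$ be the same quantity with $P$ restricted to $P(\Delta=1)=1$.
It is the minimax risk of estimating the vector $\theta$ in supremum norm from uncensored data.
We write $\lesssim$ for an inequality up to a universal constant.

\begin{theorem}[Minimax risk]\label{thm:minimax}
The following hold for every $n$.
\begin{enumerate}
\item \emph{Optimality of the estimator.}
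For every family, $\sup_P\E_P\,\dH(\widehat\Theta,\Theta(P))\le4\cE_n$.
\item \emph{Cost of censoring.}
For every family, with $\rho_n=\cE_n^0+n^{-1/2}$,
\[
\cE_n^0\le\cE_n\lesssim\rho_n\log^2(2+1/\rho_n).
\]
In particular, $\cE_n\to0$ if and only if $\cE_n^0\to0$.
\item \emph{Lower bound.}
For every $K\ge2$, there are $K$ models whose score family satisfies
\[
\cE_n^0\ge\frac1{16}\min\Bigl\{1,\sqrt{\lfloor\log_2K\rfloor/n}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:error}(ii), part (iii) shows that the largest minimax risk over libraries of $K$ models has exact order $\min\{1,\sqrt{\log K/n}\}$, with or without censoring.
This conclusion relies on the integral form of the losses in~\eqref{eq:targets}, as the next result shows.

\begin{proposition}[General losses]\label{prop:general}
For every $K\ge6$ and $n$, there are losses $\ell_1,\ldots,\ell_K$, with values in $[-1,1]$ and continuous in $r$, such that the joint identified set of the targets $\E_Q\ell_k(\min(T,\tau),X)$ has minimax risk at least
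\[
\frac1{32}\min\Bigl\{1,\sqrt{\lfloor K/6\rfloor/n}\Bigr\}.
\]
\end{proposition}

Without censoring, the means of these losses are estimated at the rate $\sqrt{\log K/n}$.
Censoring can therefore raise the required sample size exponentially for general losses, but not for the IBS.

\subsection{Asymptotic properties}\label{subsec:asymptotics}

For limit theorems, we fix the family and a class $\mathcal P$ of observed-data distributions.
The required condition concerns only the variables $Z_a$.

\begin{assumption}[Finite approximation]\label{as:approx}
For every $\delta>0$, there are an integer $N$ and, for each $P\in\mathcal P$, a map $\pi=\pi_P:\cA\to\cA$ with at most $N$ values such that
\[
\limsup_{n\to\infty}\sup_{P\in\mathcal P}\E\sup_{a\in\cA}\Bigl|\frac1{\sqrt n}\sum_{i=1}^n\xi_i(Z_{a,i}-Z_{\pi(a),i})\Bigr|\le\delta.
\]
\end{assumption}

\begin{theorem}[Asymptotic distribution]\label{thm:limit}
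Write $\G_n=\sqrt n(P_n-P)$.
\begin{enumerate}
\item \emph{Sufficient conditions.}
For a finite family and for its horizon extension, Assumption~\ref{as:approx} holds with $\mathcal P$ the class of all distributions.
For any family, it holds with $\mathcal P=\{P\}$ if $\{Z_a\}$ is a Donsker class under the distribution of $(O,U,B)$.
\item \emph{Joint set.}
Under Assumption~\ref{as:approx}, for each $P\in\mathcal P$, the process $(\G_nh_w)_{w\in W}$ converges weakly in $\ell^\infty(W)$ to a tight centered Gaussian process $\G_P$ with covariance $\operatorname{Cov}_P(h_w,h_{w'})$.
Hence $\sqrt n\,\dH(\widehat\Theta,\Theta(P))\xrightarrow{d}\sup_w|\G_P(w)|$.
\item \emph{Lower bound.}
For the score family of a finite library, with $\Lambda_j^*$ the set of maximizers of $\psi_j(\cdot;P)$,
\[
\sqrt n\bigl\{\underline M_j(P_n)-\underline M_j(P)\bigr\}\xrightarrow{d}\max_{\lambda\in\Lambda_j^*}\bigl[-2\,\G_P\{(\lambda-\mathbf e_j)/2\}\bigr].
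\]
\end{enumerate}
\end{theorem}

Part (ii) extends the bivariate normal limits in Section~3.2 of Komiyama and Matsuda (2026a) to all directions, all horizons, and infinite libraries.

\subsection{Confidence regions and tests}\label{subsec:confidence}

Our regions have the form $\mathcal C(c)=\widehat\Theta+[-c,c]^{\cA}$.
Fix $0<\alpha<1/2$, and put $\epsilon_n=\sqrt{\log(4/\alpha)/n}$,
\[
\widehat\Rad_n=\E\Bigl[\sup_a\Bigl|\frac1n\sum_i\xi_iZ_{a,i}\Bigr|\Bigm|O_1,\ldots,O_n\Bigr],
\qquad
\widehat\sigma^2=\sup_a\frac1n\sum_i\E[Z_{a,i}^2\mid O_i].
\]
Both quantities are functions of the sample.
The finite-sample radius is
\[
\widehat c=2\bigl(\widehat\Rad_n^{1/2}+3\epsilon_n\bigr)^2+\sqrt2\,\widehat\sigma\epsilon_n+3\epsilon_n^2.
\]
For the bootstrap radius, let $\G_n^*f=n^{-1/2}\sum_i\xi_i\{f(O_i)-P_nf\}$, and let $\widehat q$ be the $(1-\alpha)$ quantile of $\sup_w\G_n^*h_w$ given the sample.

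\begin{theorem}[Confidence regions]\label{thm:regions}
The following hold.
\begin{enumerate}
\item \emph{Finite-sample coverage.}
For every family, $n$, and $P$,
\[
\Pr\{\Theta(P)\subseteq\mathcal C(\widehat c)\}\ge\Pr\{\dH(\widehat\Theta,\Theta(P))\le\widehat c\}\ge1-\alpha.
\]
For $K$ targets or their horizon extension, $\widehat c\lesssim\sqrt{\log(4K/\alpha)/n}$ whenever $\epsilon_n\le1$.
\item \emph{Uniform asymptotic coverage.}
Under Assumption~\ref{as:approx}, for every $\eta>0$,
\[
\liminf_{n\to\infty}\inf_{P\in\mathcal P}\Pr\bigl\{\Theta(P)\subseteq\mathcal C\bigl((\widehat q+\eta)/\sqrt n\bigr)\bigr\}\ge1-\alpha.
\]
\item \emph{Exactness.}
Under Assumption~\ref{as:approx}, if $P\in\mathcal P$ and $\operatorname{Var}_P(h_w)>0$ for some $w$, then $\Pr\{\Theta(P)\subseteq\mathcal C(\widehat q/\sqrt n)\}\to1-\alpha$.
\end{enumerate}
\end{theorem}

The arbitrarily small constant $\eta$ is a device of Andrews and Shi (2013).
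Parts (i) and (ii) need no lower bound on any variance.
They therefore cover distributions with rare large contributions, at which Komiyama and Matsuda (2026a, Section~3.3) note that their tests can reject falsely.

One region gives all the tests.
Take the difference family and $c=\widehat c$.
Declare that $j$ beats $k$ under every compatible distribution if the estimated pairwise upper bound is below $-c$.
Declare $j$ robustly strictly best, meaning $\overline M_j(P)<0$, if $\overline M_j(P_n)<-c$.
Declare $j$ robustly inferior if $\underline M_j(P_n)>c$, and reject any ranking that no point of $\mathcal C(c)$ satisfies.
Since $M_j$ is $1$-Lipschitz in the vector of differences, all these conclusions are correct on the event $\dH(\widehat\Theta,\Theta(P))\le\widehat c$.
The familywise error rate is thus at most $\alpha$ for every $n$ and $P$, whichever conclusions are reported.
On the same event, every model with $\underline M_j(P)>2\widehat c$ is discarded.
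With the horizon extension, these statements hold at all horizons $u$ at once, with radius $c\tau/u$.

\section{Conclusion}\label{sec:conclusion}

We have extended the sharp bounds on the IBS from one or two models to the joint identified set of an arbitrary library.
The joint set can exclude a model that no pairwise comparison excludes, and Theorem~\ref{thm:gap} gives the exact worst-case size of this gain.
The additional information does not change the worst-case rate of estimation, and it comes with inference that is uniform over distributions and valid after selection.

Several limitations remain.
The constants in the finite-sample radius are conservative, and we have not optimized the power of the logarithm in Theorem~\ref{thm:minimax}(ii).
The bootstrap radius is asymptotically exact but requires a nonconcave maximization over directions.
Our results are theoretical, and we have not compared the two radii numerically.
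Finally, the joint set has the same single-model and pairwise projections as the known bounds, so it remains wide under heavy censoring.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andrews, D. W. K., \& Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica, 81}, 609--666.
\item Bartlett, P. L., Bousquet, O., \& Mendelson, S. (2005). Local Rademacher complexities. \emph{Annals of Statistics, 33}, 1497--1537.
\item Beresteanu, A., Molchanov, I., \& Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. \emph{Econometrica, 79}, 1785--1821.
\item Beresteanu, A., \& Molinari, F. (2008). Asymptotic properties for a class of partially identified models. \emph{Econometrica, 76}, 763--814.
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik, 12}, 239--252.
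\item Boucheron, S., Lugosi, G., \& Massart, P. (2013). \emph{Concentration inequalities}. Oxford University Press.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique, 334}, 495--500.
\item Choi, W. G., Kim, S.-H., \& Kim, M. S. (2026). Comparing survival prediction models with sharp bounds on Brier-risk differences before local outcomes are available. arXiv:2610.09658.
\item Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{Advances in Neural Information Processing Systems, 29}.
\item Foster, D. J., \& Rakhlin, A. (2019). $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.
\item Gerds, T. A., \& Schumacher, M. (2006). Consistent estimation of the expected Brier score in general survival models with right-censored event times. \emph{Biometrical Journal, 48}, 1029--1040.
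\item Graf, E., Schmoor, C., Sauerbrei, W., \& Schumacher, M. (1999). Assessment and comparison of prognostic classification schemes for survival data. \emph{Statistics in Medicine, 18}, 2529--2545.
\item Guerdan, L., Coston, A., Holstein, K., \& Wu, Z. S. (2024). Predictive performance comparison of decision policies under confounding. \emph{International Conference on Machine Learning}.
\item Komiyama, Y., \& Matsuda, Y. (2026a). Partial identification of survival prediction performance under dependent right censoring. arXiv:2610.32488.
\item Komiyama, Y., \& Matsuda, Y. (2026b). Partial identification of the concordance index under dependent right censoring. arXiv:2612.19909.
\item Ledoux, M., \& Talagrand, M. (1991). \emph{Probability in Banach spaces}. Springer.
\item Manski, C. F. (2003). \emph{Partial identification of probability distributions}. Springer.
\item Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}. arXiv:1605.00251.
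\item Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica, 52}, 1029--1050.
\item Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks. \emph{Proceedings of the National Academy of Sciences, 73}, 11--13.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5.
\item Rudelson, M., \& Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. \emph{Annals of Mathematics, 164}, 603--648.
\item Sabato, S., \& Tishby, N. (2012). Multi-instance learning with any hypothesis class. \emph{Journal of Machine Learning Research, 13}, 2999--3039.
\item Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Annals of Operations Research, 30}, 169--186.
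\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics, 8}, 171--176.
\item Srebro, N., Sridharan, K., \& Tewari, A. (2010). Smoothness, low noise and fast rates. \emph{Advances in Neural Information Processing Systems, 23}.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences, 72}, 20--22.
\item van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak convergence and empirical processes}. Springer.
\end{list}
\endgroup

\appendix
\section*{Appendix}
\section{Proofs for Section~\ref{sec:identification}}\label{app:identification}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
\emph{Preliminaries.}
We first show that $\Theta(P)$ is convex and compact in the product topology of $\mathbb R^{\cA}$.
Let $\mathcal G\subset L^2(dt\otimes P)$ consist of the functions with a version $G(t,O)$ that, for almost every $O$, is nonincreasing on $[0,\tau)$ and satisfies
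\[
\one(t<\underline r)\le G(t,O)\le\one(t<\overline r).
\]
This set is bounded and convex.
It is closed, since the pointwise upper limit of an almost everywhere convergent subsequence has the same properties.
Hence it is weakly compact.
The maps
\[
\phi_a(G)=\frac1\tau\E_P\int_0^\tau\bigl[G(t,O)b_a(t,1,X)+\{1-G(t,O)\}b_a(t,0,X)\bigr]\,dt
\]
are affine and weakly continuous.
Thus $\phi(\mathcal G)$ is convex and compact in the product topology, and in particular closed in the supremum norm.

If $Q\in\cQ(P)$, then $G(t,O)=Q(T>t\mid O)$ belongs to $\mathcal G$ and $\phi(G)=\theta(Q)$.
Conversely, given $G\in\mathcal G$ and an independent uniform variable $V$ on $(0,1)$, let $R=\int_0^\tau\one\{G(t,O)>V\}\,dt$.
Then $R\in I(O)$ and $\one(R>t)=\one\{G(t,O)>V\}$ for $t\ne R$, so $\E\ell_a(R,X)=\phi_a(G)$.
For $\varepsilon>0$, set $C=Y$, and set $T=Y$ if $\Delta=1$ and $T=\max(R,Y)+\varepsilon$ if $\Delta=0$.
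The resulting distribution $Q_\varepsilon$ is compatible, and $|\min(T,\tau)-R|\le\varepsilon$.
Therefore $\|\theta(Q_\varepsilon)-\phi(G)\|_\infty\le2\varepsilon/\tau$, which proves $\Theta(P)=\phi(\mathcal G)$.

\emph{Part (i).}
Every compatible $Q$ has $\min(T,\tau)\in I(O)$, so $\langle w,\theta(Q)\rangle\le Ph_w$.
For the reverse inequality, let $R_m(O)$ be the first maximizer of $\ell_w(\cdot,X)$ among the points $\underline r+i(\overline r-\underline r)/m$, $0\le i\le m$.
It is measurable, and $0\le h_w(O)-\ell_w(R_m,X)\le2/m$, so $h_w$ is measurable too.
Taking $G=\one(t<R_m)$ and letting $m\to\infty$ shows that the supremum of $\langle w,\cdot\rangle$ over $\Theta(P)$, and hence over the identified set, equals $Ph_w$.
The continuous linear functionals on the product space are the finitely supported vectors.
The Hahn--Banach separation theorem therefore gives the stated description of $\Theta(P)$.

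\emph{Part (ii).}
The set $\Theta(P')+[-c,c]^{\cA}$ is convex and compact in the product topology, with support function $P'h_w+c\|w\|_1$.
By separation, it contains $\Theta(P)$ if and only if $(P-P')h_w\le c\|w\|_1$ for all $w\in W$.
Since $h_w$ is positively homogeneous in $w$, this is the stated condition.
Exchanging $P$ and $P'$ gives the formula for $\dH$.

\emph{Part (iii).}
Mixtures of compatible distributions are compatible, so the identified set is convex.
A finite-dimensional convex set contains the relative interior of its closure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (i).}
The map $\vartheta\mapsto\sup_{k\ne j}(\vartheta_j-\vartheta_k)$ is continuous in the supremum norm.
Hence
\[
\underline M_j(P)=\inf_{\vartheta\in\Theta(P)}\sup_{\lambda\in\Lambda_j}\sum_k\lambda_k(\vartheta_j-\vartheta_k).
\]
Both sets are convex, $\Theta(P)$ is compact in the product topology, and the sum is affine and continuous in each argument when $\Lambda_j$ carries the $\ell_1$ norm.
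Under these conditions, the minimax theorem of Sion (1958) allows the infimum and supremum to be exchanged.
By Theorem~\ref{thm:joint}(i), the inner infimum is then $-2Ph_{(\lambda-\mathbf e_j)/2}=\psi_j(\lambda;P)$.
The identified set of $M_j$ is a continuous image of a convex set, and hence an interval.

\emph{Part (ii).}
The same argument shows that the displayed maximum equals
\[
\inf_{Q\in\cQ(P)}\max_{(j,k)\in\mathcal D}\{\theta_j(Q)-\theta_k(Q)\}.
\]
This infimum is negative exactly when some compatible $Q$ makes all the differences negative.

\emph{Part (iii).}
By convexity of the square, the IBS of $\hS_\lambda$ is at most $\sum_k\lambda_k\theta_k(Q)$, which is at most $\theta_j(Q)-\psi_j(\lambda;P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Part (i).}
By Theorem~\ref{thm:lower}(i), $\underline M_j^{(m)}(P)$ is the supremum of $\psi_j(\lambda;P)$ over vectors with at most $m$ nonzero entries.
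This gives the first inequality.
For the second, we use Maurey's sampling argument (Pisier, 1981).
Fix $\lambda\in\Lambda_j$, and let $\mu$ be the empirical distribution of $m$ independent draws from $\lambda$.
Since $(1-z)^2-z^2=1-2z$,
\[
\psi_j(\mu;P)=\E_P\Bigl[(\ell_j-\ell_\mu)(\underline r,X)+\frac2\tau\min_{r\in I(O)}\int_{\underline r}^r(\hS_\mu-\hS_j)(t\mid X)\,dt\Bigr],
\]
where $\ell_\mu=\sum_k\mu_k\ell_k$.
The first term is linear in $\mu$, whose mean is $\lambda$.
The minimum is at least the corresponding minimum for $\lambda$ minus $\int_{I(O)}(\hS_\lambda-\hS_\mu)_+\,dt$.

For fixed $(t,x)$, $\hS_\mu$ is an average of $m$ independent variables in $[0,1]$ with mean $\hS_\lambda$.
Replace each by a Bernoulli variable with that conditional mean.
By Jensen's inequality, this can only increase the mean absolute deviation of the average.
Thus
\[
\E_\mu(\hS_\lambda-\hS_\mu)_+=\tfrac12\E_\mu|\hS_\lambda-\hS_\mu|\le\beta_m/2.
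\]
Since $\E_P(\overline r-\underline r)=\tau\kappa(P)$, we obtain
\[
\underline M_j^{(m)}(P)\ge\E_\mu\psi_j(\mu;P)\ge\psi_j(\lambda;P)-\kappa(P)\beta_m.
\]
Taking the supremum over $\lambda$ proves part (i).

\emph{Part (ii).}
Let $p$ attain $\beta_m$, and let $N\ge m$.
With probability $\kappa$, an individual is censored at time zero and has independent Bernoulli$(p)$ covariates $X_1,\ldots,X_N$.
For such an individual, model $j$ predicts $p$ and the $k$th competitor predicts $X_k$ at all times.
The other individuals are uncensored and have a separate covariate value at which all models agree.

Write $X_\lambda=\sum_k\lambda_kX_k$.
A censored individual has weighted loss difference $p^2-X_\lambda+2(r/\tau)(X_\lambda-p)$, so
\[
\psi_j(\lambda;P)=-\kappa\bigl\{p(1-p)+\E|X_\lambda-p|\bigr\}.
\]
If $\lambda$ is supported on a set of $m$ indices, averaging over permutations of this set and applying Jensen's inequality give $\E|X_\lambda-p|\ge\beta_m$.
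For uniform weights on all $N$ competitors, $\E|X_\lambda-p|\le1/(2\sqrt N)$.
The difference is therefore at least $\kappa\{\beta_m-1/(2\sqrt N)\}$, and $N$ is arbitrary.
\end{proof}

\section{Proofs for Section~\ref{sec:inference}}\label{app:inference}

Every subset of $W$ is separable in $\ell_1$, and $h_w$ is $1$-Lipschitz in $w$.
All suprema below can therefore be taken over countable sets.
We use four standard facts; see Ledoux and Talagrand (1991) for the first two and Boucheron et al.\ (2013) for the last two.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Symmetrization.}
For a uniformly bounded class of functions and either sign,
\begin{gather*}
\E\sup_f\pm(P_n-P)f\le2\,\E\sup_f\frac1n\sum_i\xi_if(O_i),\\
\E\sup_f\Bigl|\frac1n\sum_i\xi_if(O_i)\Bigr|\le2\,\E\sup_f|(P_n-P)f|+\frac{\sup_f|Pf|}{\sqrt n}.
\end{gather*}
\item \emph{L\'evy's inequality.}
For fixed vectors $z_i$ in a normed space and $S_l=\sum_{i\le l}\xi_iz_i$, we have $\Pr(\max_{l\le n}\|S_l\|>t)\le2\Pr(\|S_n\|>t)$.
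\item \emph{The inequality of Bousquet (2002).}
Suppose that $Pf=0$, $|f|\le2$, and $Pf^2\le\sigma^2$ for all $f$, and let $S=\sup_fP_nf$.
With probability at least $1-e^{-x}$,
\[
S\le\E S+\sqrt{2x(\sigma^2+4\E S)/n}+2x/(3n).
\]
\item \emph{Self-bounding functions.}
Let $F\ge0$ be a function of independent variables, and let $F_i$ not depend on the $i$th variable.
If $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le F$, then $\E F\le F+\sqrt{2x\E F}$ with probability at least $1-e^{-x}$.
On this event, $\sqrt{\E F}\le\sqrt F+\sqrt{2x}$.
\end{enumerate}

The next lemma is the reduction to one random time.
Its induction is that of the contraction inequalities of Ledoux and Talagrand (1991) and Maurer (2016), with $(U,B)$ taking the place of Maurer's auxiliary signs.
Write $Z_w=\sum_aw_aZ_a$.

\begin{lemma}\label{lem:contraction}
For all $w,w'\in W$,
\begin{equation}\label{eq:lipschitz}
|h_w(O)-h_{w'}(O)|\le\E\bigl[|Z_w-Z_{w'}|\bigm|O\bigr].
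\end{equation}
Moreover, for every nonempty $W'\subseteq W$,
\[
\E\sup_{w\in W'}\sum_i\xi_ih_w(O_i)\le\E\sup_{w\in W'}\sum_i\xi_iZ_{w,i}.
\]
\end{lemma}

\begin{proof}
Put $b=\sum_a(w_a-w'_a)b_a$.
For $r\in I(O)$, the status $\one(r>t)$ equals one if $t<\underline r$ and zero if $t\ge\overline r$.
Hence $\tau|\ell_w(r,X)-\ell_{w'}(r,X)|$ is at most
\[
\int_0^{\underline r}|b(t,1,X)|\,dt+\int_{\underline r}^{\overline r}\bigl\{|b(t,0,X)|+|b(t,1,X)|\bigr\}\,dt+\int_{\overline r}^\tau|b(t,0,X)|\,dt.
\]
This expression equals $\tau\E[|Z_w-Z_{w'}|\mid O]$ and does not depend on $r$, which proves~\eqref{eq:lipschitz}.

Now condition on the sample and on all variables with indices other than $i$.
Let $A(w)$ be the sum of the terms with those indices.
With all suprema over $W'$,
\begin{align*}
\E\sup_w\{A(w)+\xi_ih_w(O_i)\}
&=\tfrac12\sup_{w,w'}\bigl\{A(w)+A(w')+|h_w(O_i)-h_{w'}(O_i)|\bigr\}\\
&\le\tfrac12\,\E\sup_{w,w'}\bigl\{A(w)+A(w')+|Z_{w,i}-Z_{w',i}|\bigr\}\\
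&=\E\sup_w\{A(w)+\xi_iZ_{w,i}\}.
\end{align*}
The equalities use the symmetry in $(w,w')$.
The inequality uses~\eqref{eq:lipschitz} and moves the expectation outside the supremum.
Replacing the $n$ terms one at a time completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
\emph{Part (i).}
Let $S_\pm=\sup_w\pm(P_n-P)h_w$.
Both are nonnegative because $h_0=0$, and Theorem~\ref{thm:joint}(ii) gives $\dH(\widehat\Theta,\Theta(P))=\max(S_+,S_-)$.
Since $Z_w$ is linear in $w$, we have $\sup_w\sum_i\xi_iZ_{w,i}=\sup_a|\sum_i\xi_iZ_{a,i}|$.
Thus (F1) and Lemma~\ref{lem:contraction} give
\begin{equation}\label{eq:onesided}
\E S_\pm\le2\Rad_n,
\end{equation}
and adding the two bounds proves part (i).

\emph{Part (ii).}
It suffices to treat the horizon extension, whose variables are $\one(U_i\le u)Z_{a,i}$.
Condition on everything except the signs, and order the individuals by $U_i$.
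For each of the $K$ original targets, the supremum over $u$ is at most $H_a=\max_l|\sum_{i\le l}\xi_iZ_{a,i}|$.
Since $|Z_{a,i}|\le2$, (F2) gives, for $t>0$,
\[
\E e^{tH_a}\le2\,\E e^{t|\sum_i\xi_iZ_{a,i}|}\le4e^{2nt^2}.
\]
By Jensen's inequality, $\E\max_aH_a\le\log(4K)/t+2nt$.
Optimizing over $t$ and averaging over $(U_i,B_i)_{i\le n}$ yield, for every sample,
\begin{equation}\label{eq:finite}
\widehat\Rad_n\le\sqrt{8\log(4K)/n}.
\end{equation}
The result follows from part (i), because $\Rad_n=\E\widehat\Rad_n$ and $4\sqrt8<12$.

\emph{Part (iii).}
By the same ordering and (F2) in the supremum norm over models, the horizon extension at most doubles $\Rad_n$.
For the score family, $Z_{k,i}=\nu_i\{s_i-\hS_k(U_i\mid X_i)\}^2$, where $\nu_i\in\{1,2\}$ and $s_i\in\{0,1\}$ do not depend on $k$.
The term $\nu_is_i^2$ contributes at most $2/\sqrt n$.
The map $z\mapsto\nu_i(z^2-2s_iz)$ vanishes at zero and is $4$-Lipschitz on $[0,1]$.
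Such maps multiply a Rademacher average with absolute values by at most twice their Lipschitz constant (Ledoux \& Talagrand, 1991, Theorem~4.12).
Combining these factors with part (i) gives the constants $4\cdot2\cdot8=64$ and $4\cdot2\cdot2=16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Preliminaries.}
For $1\le d\le n$, let $J_1,\ldots,J_n$ be independent and uniform on $\{1,\ldots,d\}$, and put $N_l=\sum_i\xi_i\one(J_i=l)$.
Then $\E N_l^2=n/d$ and $\E N_l^4\le n/d+3(n/d)^2\le4(n/d)^2$.
H\"older's inequality gives
\begin{equation}\label{eq:counts}
\E|N_l|\ge\frac{(\E N_l^2)^{3/2}}{(\E N_l^4)^{1/2}}\ge\frac12\sqrt{n/d}.
\end{equation}

\emph{Part (i).}
We use the standard device of resampling unseen points.
Fix $P$ and an estimator with maximal risk $\cE$.
Draw $2n$ independent points from $P$, and let $P^{(1)}$ be their empirical distribution.
Draw $n$ indices uniformly with replacement from $\{1,\ldots,2n\}$, and give the estimator the corresponding points.
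At least $n$ indices are not drawn.
Replace the points at the first $n$ such indices by fresh draws from $P$, and let $P^{(2)}$ be the new empirical distribution.

The new list and the indices have the same joint law as the old list and the indices, and they produce the same data.
Given either list alone, the data are an independent sample from its empirical distribution.
Thus the estimator has expected distance at most $\cE$ from each of $\Theta(P^{(1)})$ and $\Theta(P^{(2)})$.
With $P_n'$ an independent copy of $P_n$, the triangle inequality, Theorem~\ref{thm:joint}(ii), and Jensen's inequality give
\[
2\cE\ge\E\sup_w|(P^{(1)}-P^{(2)})h_w|=\tfrac12\E\sup_w|(P_n-P_n')h_w|\ge\tfrac12\E\,\dH(\widehat\Theta,\Theta(P)).
\]
This proves part (i).
If $P$ is uncensored, so are $P^{(1)}$ and $P^{(2)}$, and the argument gives
\begin{equation}\label{eq:uncensored}
\E\sup_a|(P_n-P)\ell_a|\le4\cE_n^0,
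\end{equation}
where $\ell_a$ is evaluated at $(\min(Y,\tau),X)$.

\emph{Part (ii).}
The first inequality is immediate.
For the second, we pass from Rademacher averages to shattering dimensions and then to covering numbers, following Srebro et al.\ (2010) and Foster and Rakhlin (2019).
Sabato and Tishby (2012) treat maxima over instances by a related covering argument.
Put $\rho=16\rho_n$.

First, fix any points $z_1,\ldots,z_n\in[0,\tau]\times\mathcal X$, and regard their uniform distribution as an uncensored $P$.
With $d=n$, the law of $(N_l)_l$ is invariant under sign changes of its coordinates.
Jensen's inequality, \eqref{eq:counts}, (F1), and~\eqref{eq:uncensored} therefore give
\[
\frac12\E\sup_a\Bigl|\frac1n\sum_l\xi_l\ell_a(z_l)\Bigr|
\le\E\sup_a\Bigl|\frac1n\sum_i\xi_i\ell_a(z_{J_i})\Bigr|
\le8\cE_n^0+n^{-1/2}.
\]
By linearity in $w$, it follows that for any $n$ points,
\begin{equation}\label{eq:worst}
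\E\sup_{w\in W}\sum_l\xi_l\ell_w(z_l)\le n\rho.
\end{equation}

Second, suppose that $\{\ell_w\}$ shatters $z_1,\ldots,z_d$ at scale $\gamma$, where $d\le n$.
This means that there are levels $y_l$ such that every sign vector $\omega$ admits a $w$ with $\omega_l\{\ell_w(z_l)-y_l\}\ge\gamma/2$ for all $l$.
Apply~\eqref{eq:worst} to $z_{J_1},\ldots,z_{J_n}$.
Since $\E N_l=0$,
\[
n\rho\ge\E\sup_w\sum_lN_l\{\ell_w(z_l)-y_l\}\ge\frac\gamma2\sum_l\E|N_l|\ge\frac\gamma4\sqrt{nd}.
\]
For $\gamma>4\rho$, this excludes $d=n$ and hence all larger shattered sets.
Every set shattered at such a scale therefore has at most $16n\rho^2/\gamma^2$ points.

Third, we use the following consequence of Theorem~4.4 of Rudelson and Vershynin (2006).
There is a universal $c_0\in(0,1)$ such that, for a class bounded by one on $N$ points and $0<t<1$, the covering number $\mathcal N(t)$ in supremum norm satisfies
\[
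\log\mathcal N(t)\lesssim v\log^2\bigl\{e^2N/(vt)\bigr\},
\]
where $v$ is the largest size of a set shattered at scale $c_0t$.
The right side is nondecreasing in $v\le N$, so $v$ may be replaced by any upper bound not exceeding $N$.

We may assume $\rho\le c_0/10$, since otherwise the claim follows from $\cE_n\le2$.
Replace each $I(O_i)$ by $\lceil1/\rho\rceil+1$ equally spaced points, which changes $h_w(O_i)$ by at most $2\rho$.
Counted with multiplicity, there are $N\le3n/\rho$ points in total.
For $t_0=5\rho/c_0\le t<1$, we may take $v=16n\rho^2/(c_0t)^2\le n$, which gives
\[
\log\mathcal N(t)\lesssim n\rho^2t^{-2}\log^2(1/\rho).
\]
Taking maxima over the grids does not increase supremum distances, so the same bound holds for the discretized contributions.
Dudley's entropy bound, in the form of equation~(5) of the chaining argument quoted by Foster and Rakhlin (2019), namely $4t_0+12n^{-1/2}\int_{t_0}^1\sqrt{\log\mathcal N(t)}\,dt$ for a class bounded by one, gives
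\[
\E\sup_w\frac1n\sum_i\xi_ih_w(O_i)\lesssim\rho+\rho\log(1/\rho)\int_{t_0}^1\frac{dt}t\lesssim\rho\log^2(1/\rho).
\]
Now (F1), applied to $S_+$ and $S_-$, proves part (ii).

\emph{Part (iii).}
Let $d=\min(n,\lfloor\log_2K\rfloor)$.
Take uncensored data with $X_i=J_i$ and $T_i=\tau(1+\xi_i)/2$.
Use the models $\hS_\omega(t\mid x)=(1+\omega_x)/2$ for $\omega\in\{-1,1\}^d$, repeating one of them if $2^d<K$.
The loss of model $\omega$ for individual $i$ is $(1-\xi_i\omega_{J_i})/2$, with mean $1/2$.
The largest estimation error is therefore $(2n)^{-1}\sum_l|N_l|$, whose mean is at least $\sqrt{d/n}/4$ by~\eqref{eq:counts}.
Inequality~\eqref{eq:uncensored} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
We adapt the packing construction of Feldman (2016).
Let $d=\min(n,\lfloor K/6\rfloor)$.
By Hoeffding's inequality, a fixed vector in $\{-1,1\}^K$ has inner product above $K/2$ with at most a fraction $e^{-K/8}$ of this cube.
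Since $2^de^{-K/8}<1$, greedy selection gives vectors $v_\omega\in\{-1,1\}^K$, $\omega\in\{-1,1\}^d$, with pairwise inner products at most $K/2$.
Choose continuous functions $\varphi_\omega:[0,\tau]\to[0,1]$ with disjoint supports and maximum one.
For $x=(l,s)\in\{1,\ldots,d\}\times\{-1,1\}$, define the loss vector
\[
\ell(r,x)=\sum_\omega\varphi_\omega(r)\one(\omega_l=s)\,v_\omega.
\]

Consider distributions under which everyone is censored at zero.
For these, $\Theta(P)=\sum_xP(X=x)\operatorname{conv}\{\ell(r,x):0\le r\le\tau\}$ has support function $Ph_w$.
The distance formula of Theorem~\ref{thm:joint}(ii) and the proof of Theorem~\ref{thm:minimax}(i) thus apply within this class.

Take $X_i=(J_i,\xi_i)$, and let $P_n^-$ be the empirical distribution after all signs are reversed.
For $w=v_\omega/K$, we have $h_w(l,\omega_l)=1$ and $h_w(l,-\omega_l)\le1/2$.
Choosing $\omega_l$ with $\omega_lN_l=|N_l|$ gives
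\[
(P_n-P_n^-)h_w=\frac1n\sum_l\omega_lN_l\{h_w(l,\omega_l)-h_w(l,-\omega_l)\}\ge\frac1{2n}\sum_l|N_l|.
\]
Since $P_n^-$ and $P_n$ have the same law, \eqref{eq:counts} yields $2\,\E\,\dH(\widehat\Theta,\Theta(P))\ge\sqrt{d/n}/4$.
The minimax risk is therefore at least $\sqrt{d/n}/32$.
\end{proof}

The asymptotic results rest on transferring Assumption~\ref{as:approx} from the variables $Z_a$ to the contributions $h_w$.

\begin{lemma}\label{lem:approx}
Suppose that Assumption~\ref{as:approx} holds, and let $\gamma>0$.
There are an integer $N'$ and, for each $P\in\mathcal P$, a map $\Pi:W\to W$ with at most $N'$ values such that $g_w=h_w-h_{\Pi(w)}$ satisfies
\[
\limsup_{n\to\infty}\sup_{P\in\mathcal P}\E\Bigl[\sup_w|\G_ng_w|+\sup_w|\G_n^*g_w|\Bigr]\le\gamma.
\]
\end{lemma}

\begin{proof}
Fix $\delta,\zeta>0$, and take $N$ and $\pi$ from Assumption~\ref{as:approx}.
All $o(1)$ terms below are uniform over $\mathcal P$.
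Put $\pi w=\sum_aw_a\mathbf e_{\pi(a)}$ and $V_w=Z_w-Z_{\pi w}$.
By linearity,
\begin{equation}\label{eq:residual}
\E\sup_w\Bigl|n^{-1/2}\sum_i\xi_iV_{w,i}\Bigr|\le\delta+o(1).
\end{equation}

We first construct a partition of $W$.
Suppose that $m$ of the variables $V_w$ are $\zeta/2$-separated in $L^2$.
By the central limit theorem and Fatou's lemma, a centered Gaussian vector with covariances $\E V_wV_{w'}$ has expected maximum at most $\delta$.
Sudakov's minoration (Ledoux \& Talagrand, 1991, Theorem~3.18) bounds this expectation below by a universal multiple of $\zeta\sqrt{\log m}$, so $\log m\lesssim\delta^2/\zeta^2$.
Also, the vectors $\pi w$ lie in an $N$-dimensional $\ell_1$ unit ball, which is covered by $(1+4/\zeta)^N$ balls of radius $\zeta/2$.
Hence $W$ has a partition into at most $N'$ cells $W_l$, with
\[
\log N'\lesssim\delta^2/\zeta^2+N\log(1+4/\zeta),
\]
on each of which $V_w$ has $L^2$ diameter at most $\zeta$ and $\pi w$ has $\ell_1$ diameter at most $\zeta$.
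Let $\Pi$ map $W_l$ to a point $w_l\in W_l$.
By~\eqref{eq:lipschitz} and $|Z_a|\le2$, we have $\|g_w\|_{L^2}\le\|Z_w-Z_{w_l}\|_{L^2}\le3\zeta$ on $W_l$.

Next, let $A_l=\sup_{w\in W_l}|n^{-1/2}\sum_i\xi_ig_w(O_i)|$.
Since $g_{w_l}=0$ and the signs are symmetric, $\E A_l$ is at most twice the corresponding expectation without absolute values.
Subtracting the term for $w_l$ does not change either side of the second inequality in Lemma~\ref{lem:contraction}.
That lemma and~\eqref{eq:residual} therefore give
\[
\E A_l\le2\,\E\sup_{w\in W_l}n^{-1/2}\sum_i\xi_i(Z_{w,i}-Z_{w_l,i})\le4\delta+4\zeta\sqrt N+o(1).
\]
Here the part involving $\pi w-\pi w_l$ is bounded by $\zeta$ times the largest absolute value of $N$ normalized sums, each with second moment at most $4$.

By (F3), applied to the functions $\pm\xi g_w$, we have $A_l\le2\E A_l+3\zeta\sqrt{2x}+3x/\sqrt n$ with probability at least $1-e^{-x}$.
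A union bound and integration over $x$ yield
\[
\E\max_lA_l\lesssim\delta+\zeta\sqrt N+\zeta\sqrt{1+\log N'}+o(1)\lesssim\delta+\zeta\sqrt{N\log(e+4/\zeta)}+o(1).
\]
By (F1), $\E\sup_w|\G_ng_w|\le2\E\max_lA_l$.
Moreover,
\[
\E\sup_w|\G_n^*g_w|\le\E\max_lA_l+\E\sup_w|P_ng_w|\le\E\max_lA_l+3\zeta+o(1).
\]
Choosing first $\delta$ and then $\zeta$ small proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Part (i).}
For a finite family, take $\pi$ to be the identity.
For the horizon extension of $K$ targets, let $\pi$ round $u$ up to a multiple of $\tau/L$.
For one target and one of the $L$ time cells, the supremum over $u$ is bounded by a maximal partial sum over the $m$ individuals with $U_i$ in that cell.
By (F2), its conditional fourth moment is at most $2\cdot3(4m)^2$, and $\E m^2\le(n/L)^2+n/L$.
Summing over the $KL$ pairs bounds the expectation in Assumption~\ref{as:approx} by $\{96K(1/L+1/n)\}^{1/4}$ for every $P$.
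It remains to take $L$ large.

A uniformly bounded Donsker class is totally bounded in $L^2$, and its empirical process is asymptotically equicontinuous in mean (van der Vaart \& Wellner, 1996, Corollary~2.3.12).
Let $\pi$ map to a sufficiently fine $L^2$ net and apply the second inequality in (F1).

\emph{Part (ii).}
The finite-dimensional distributions converge by the central limit theorem.
Lemma~\ref{lem:approx} and Markov's inequality provide finite partitions of $W$ within which the oscillation of the process is asymptotically arbitrarily small in probability.
These two properties imply weak convergence to a tight limit (van der Vaart \& Wellner, 1996, Theorems~1.5.4 and~1.5.6).
The last assertion follows from Theorem~\ref{thm:joint}(ii) and the continuous mapping theorem.

\emph{Part (iii).}
Since $\psi_j(\lambda;P)=-2Ph_{(\lambda-\mathbf e_j)/2}$, part (ii) gives weak convergence of $\sqrt n\{\psi_j(\cdot;P_n)-\psi_j(\cdot;P)\}$ in the space of continuous functions on the compact set $\Lambda_j$.
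On this space, the maximum is Hadamard directionally differentiable at $\psi_j(\cdot;P)$, with derivative $f\mapsto\max_{\Lambda_j^*}f$.
The delta method for such maps (Shapiro, 1991) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
\emph{Part (i).}
We combine Lemma~\ref{lem:contraction} with concentration inequalities in the manner of Bartlett et al.\ (2005).
Let $x=\log(4/\alpha)$ and $\sigma^2=\sup_a\E Z_a^2$.
By~\eqref{eq:lipschitz} with $w'=0$, $Ph_w^2\le\E Z_w^2\le\sigma^2$.
By (F3) and~\eqref{eq:onesided}, each of the two bounds
\[
S_\pm\le2\Rad_n+4\epsilon_n\Rad_n^{1/2}+\sqrt2\,\sigma\epsilon_n+\tfrac23\epsilon_n^2
=2\bigl(\Rad_n^{1/2}+\epsilon_n\bigr)^2+\sqrt2\,\sigma\epsilon_n-\tfrac43\epsilon_n^2
\]
fails with probability at most $\alpha/4$.

We apply (F4) to $F=n\widehat\Rad_n/2$ and to $F=n\widehat\sigma^2/4$, with $F_i$ obtained by omitting the $i$th term.
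The terms are bounded by one, so $F-F_i\le1$.
We have $F\ge F_i$ by Jensen's inequality in the first case and by nonnegativity in the second.
Finally, the $n$ sums with one term omitted add up to $n-1$ times the full sum, so $\sum_iF_i\ge(n-1)F$.
Since $\E\widehat\sigma^2\ge\sigma^2$, each of the bounds
\[
\Rad_n^{1/2}\le\widehat\Rad_n^{1/2}+2\epsilon_n,
\qquad
\sigma\le\widehat\sigma+\sqrt8\,\epsilon_n
\]
fails with probability at most $\alpha/4$.
When all four bounds hold, $\max(S_+,S_-)\le\widehat c$.
Theorem~\ref{thm:joint}(ii) gives the coverage statement, and the order of $\widehat c$ follows from~\eqref{eq:finite} and $\widehat\sigma\le2$.

\emph{Part (ii).}
Put $H_n=\sup_w(-\G_nh_w)$ and $H_n^*=\sup_w\G_n^*h_w$.
By Theorem~\ref{thm:joint}(ii), coverage is the event $H_n\le\widehat q+\eta$.
Take a sequence of sample sizes and distributions along which its probability converges to the lower limit in the statement.
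Fix $\gamma>0$, take $\Pi$ from Lemma~\ref{lem:approx}, and let $\widetilde H_n$ and $\widetilde H_n^*$ be the corresponding maxima over the range of $\Pi$.
By Markov's inequality, $\limsup\Pr(H_n>\widetilde H_n+\eta/2)\le2\gamma/\eta$.

List the range of $\Pi$ as $N'$ points, with repetitions if necessary.
Along a subsequence, the covariance matrices of their contributions converge to some $\Sigma$, and the sample covariance matrices converge to $\Sigma$ in probability.
Let $\widetilde H$ be the largest coordinate of an $N(0,\Sigma)$ vector, and let $q$ be its $(1-\alpha)$ quantile.
The contributions are bounded, so the Lindeberg theorem shows that $\widetilde H_n$ converges in distribution to $\widetilde H$.
It also shows that the conditional law of $\widetilde H_n^*$ converges in probability to that of $\widetilde H$.
Since $H_n^*\ge\widetilde H_n^*$ and $\Pr(\widetilde H\le q-\eta/4)<1-\alpha$, the portmanteau theorem gives $\Pr(\widehat q\ge q-\eta/4)\to1$.
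Consequently,
\[
\lim\Pr(H_n\le\widehat q+\eta)\ge\Pr(\widetilde H<q+\eta/4)-2\gamma/\eta\ge1-\alpha-2\gamma/\eta.
\]
Letting $\gamma\downarrow0$ proves part (ii).

\emph{Part (iii).}
By Theorem~\ref{thm:limit}(ii) and symmetry of $\G_P$, $H_n$ converges in distribution to $H=\sup_w\G_P(w)$.
The finite-dimensional convergence above and Lemma~\ref{lem:approx} show that the conditional law of $H_n^*$ converges in probability to the same limit.

Let $F$ be the distribution function of $H$.
It is log-concave, because Gaussian measures are log-concave (Borell, 1974) and the supremum is convex.
For $t>0$, we have $F(t)>0$, since a tight centered Gaussian measure charges every ball about zero.
One coordinate of $\G_P$ is nondegenerate, so $F(t)<1$ for all $t$ and $F(0)\le1/2$.
Thus $\log F$ is finite, concave, negative, and nondecreasing on $(0,\infty)$, with limit zero.
It is therefore continuous and strictly increasing there, and the $(1-\alpha)$ quantile of $H$ is positive.
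Hence $\widehat q$ converges in probability to this quantile, and $\Pr(H_n\le\widehat q)\to1-\alpha$.
\end{proof}

\end{document}
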